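# How Much Common Clock Does Localized Link Scheduling Need? Tight Bounds for Collision-Free Policies Under the Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition-and-shifting schedulers read only nearby queues, but all their nodes share a slot counter. We determine how much throughput this counter is worth. We consider planar networks with link lengths in $[1/\Delta,1]$, path-loss exponent $\kappa>2$, a fixed noise margin, and powers $\|l\|^\beta$ with $0\le\beta<2$, which includes uniform power. A link knows the slot number modulo $q$ and observes only the history of links within distance $\rho$, where $\rho$ is at least a constant. Every slot must be SINR-feasible. Put $\theta=(\kappa-\beta)/(2-\beta)$. We find the best worst-case fraction of the capacity region, up to a constant factor, for all $\rho$, $q$ and $\Delta$. For fixed $\rho$ and fixed $q$ it is $\Theta(\Delta^{-(\kappa-2)/(\theta^q-1)})$. For fixed $\rho$ and a full clock it is $\Theta(1/\log\log\Delta)$, and $\log_\theta\log\Delta\pm O(1)$ counter states are necessary and sufficient for that order. Away from a sequence of critical radii we also find the exact limiting values, which with a full clock form the staircase $1/2,1/3,1/4,\dots$ The impossibility results hold even for policies that know the whole topology.

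**Index Terms:** localized link scheduling, physical interference model, global clock, length diversity, capacity region.

## I. Introduction

A link scheduler decides in each time slot which links of a wireless network transmit. Activating a feasible set of maximum total queue length supports every traffic load in the interior of the capacity region [2], but it requires all queue lengths to be gathered in one place. Schedulers that use less information are judged by their *efficiency ratio*, the fraction of the capacity region that they support.

Using less information is difficult under the physical interference model, where every transmitter contributes to the interference at every receiver. Zhou, Li, Liu, Mao, Tang and Li [1] approach the difficulty by cutting the plane into well-separated squares, scheduling each square separately, and shifting the squares from slot to slot. Under uniform power they state an efficiency ratio of order $1/\log|V|$, where $|V|$ is the number of nodes.

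Two features of their algorithms motivate this paper. First, one ingredient is not local: all nodes must agree on the current shift, and so they share a counter. Second, the separation that they prescribe for uniform power grows at least linearly with the length diversity $\Delta$, the ratio of the longest link length to the shortest [1, Corollary 1 and Lemma 6]. Both features look like conveniences of the analysis. We therefore ask:

*What efficiency ratio can a collision-free scheduler guarantee from an information radius $\rho$ and a shared counter with $q$ states?*

It turns out that the counter is not needed for shifting, since local coin flips can do that. It is needed for distant links to agree on how much interference they will cause and tolerate. Counter states can then be traded for radius, at a rate that we determine.

The results below concern planar networks with a fixed noise margin and powers $\|l\|^\beta$, where $0\le\beta<2<\kappa$. The policies are collision-free and observe nothing beyond distance $\rho$, and $\rho$ is at least a constant. Let

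$$\theta=\frac{\kappa-\beta}{2-\beta},\qquad \rho_k=\Delta^{1/(\theta^k-1)}\quad(k\ge1),\qquad \rho_0=\infty. \tag{1}$$

Our contributions are the following.

1. **A tight trade-off (Theorem 3).** Let $k^*$ be the least $k\ge1$ with $\rho_k\le\rho$, and let $k=\min\{q,k^*\}$. The optimal worst-case efficiency ratio is
$$\Theta\Big(\frac1k\,\min\{1,\rho/\rho_k\}^{\kappa-2}\Big),$$
with constants independent of $\rho$, $q$ and $\Delta$. For uniform power, $\kappa=4$ and a fixed radius, counters with one, two and three states give $\Theta(\Delta^{-2})$, $\Theta(\Delta^{-2/3})$ and $\Theta(\Delta^{-2/7})$. A full clock gives $\Theta(1/\log\log\Delta)$.

2. **Exact values (Theorem 4).** When $\rho_k\ll\rho\ll\rho_{k-1}$, we find the limiting ratio for every $q\ge k$. It is $1/(2k)$ with $k$ states and $1/(k+1)$ with $k+1$ states, and no larger counter does better.

3. **Arbitrary length diversity (Corollary 2).** With a fixed radius and a full clock, the optimal ratio over networks of at most $n$ links is $\Theta(1/\log\log n)$. For uniform power this improves the logarithmic guarantee of [1], and the radius no longer depends on $\Delta$.

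Section II defines the model. Section III gives the algorithm, and Section IV proves the matching impossibility result. Section V combines the two. Sections VI and VII cover related work and the scope of the assumptions, and Section VIII concludes.

## II. Models and Assumptions

### A. Network communication model

A network is a finite set $E$ of links in the plane, with distinct identifiers. Link $l$ has a sender $u_l$, a receiver $v_l$ and a length $\|l\|=\|u_l-v_l\|$. The unit of distance is the longest permitted length, so $1/\Delta\le\|l\|\le1$. As in [1], nodes know their coordinates and $\Delta$.

### B. Interference model

Link $l$ uses power $P_l=\|l\|^\beta$, where $0\le\beta<2<\kappa$. This covers the uniform setting of [1] and its length-dependent setting with exponent below 2. Constant gain factors are absorbed into the noise $\xi\ge0$. Write

$$I(l',l)=\frac{P_{l'}}{\|u_{l'}-v_l\|^{\kappa}},\qquad I(S,l)=\sum_{l'\in S\setminus\{l\}}I(l',l).$$

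For an SINR threshold $\sigma\ge1$, a set $S$ is *feasible* if every $l\in S$ satisfies

$$I(S,l)\le T_l:=\|l\|^{\beta-\kappa}/\sigma-\xi .$$

We assume a positive noise margin $T_0:=1/\sigma-\xi>0$. Then

$$T_0\le T_0\|l\|^{\beta-\kappa}\le T_l\le\|l\|^{\beta-\kappa}. \tag{2}$$

Unless stated otherwise, constants depend only on $\kappa,\beta,\sigma,\xi$ and on any parameter shown as a subscript. We will use the identities

$$(2-\beta)\theta=\kappa-\beta,\qquad(2-\beta)(\theta-1)=\kappa-2. \tag{3}$$

### C. Traffic models and scheduling

Slots are indexed by $t\in\mathbb Z$, and all queues are empty for $t\le0$. We identify a set of links with its indicator vector. With arrivals $A(t)$ and schedule $S(t)$, the queues obey

$$Q(t+1)=Q(t)-S(t)+A(t+1).$$

A link with an empty queue is silent. The *weight* of a set $S$ is $Q\cdot S$, and $W^*(Q)$ is the maximum weight of a feasible set. The capacity region $\Lambda$ is the convex hull of the feasible sets.

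In every slot $t\in\mathbb Z$, each link draws an independent uniform random number $\omega_l(t)$. Its *record* for that slot is $(Q_l(t),S_l(t-1),\omega_l(t))$. The *neighbors* of $l$ are the links whose senders lie within distance $\rho$ of $u_l$, including $l$ itself.

**Definition 1.** A policy is *$(\rho,q)$-localized* if each $S_l(t)$ is a fixed measurable function of $t\bmod q$ and of the records of the neighbors of $l$, listed for slots $t,t-1,t-2,\dots$ in that order. The function may depend on the whole network. For $q=\infty$ it is given $t$ itself.

A link therefore has unlimited memory and can count the slots since any local event. Its only time reference in common with distant links is the counter, and $q=1$ means that it has none. Algorithm 1 of [1], with empty links kept silent, has this form with $\rho=\sqrt2K$ and $q=K^2$, where $K$ is the side of its squares.

**Definition 2.** A policy is *collision-free* if, for every arrival sequence, all its schedules are almost surely feasible. Its *efficiency ratio* is the supremum of those $\gamma$ for which

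$$\limsup_{L\to\infty}\frac1L\sum_{t=1}^L\mathbb E\|Q(t)\|_1<\infty$$

whenever the arrivals are bounded, i.i.d. over $t\ge1$, and have mean in $\gamma\Lambda$. Define

$$\gamma^*(\rho,q,\Delta)=\inf_{\text{networks}}\ \sup_{\text{policies}}\ (\text{efficiency ratio}),$$

where the policies are collision-free and $(\rho,q)$-localized.

The exact values of $\gamma^*$ involve a rule for dividing $q$ counter states among $k$ levels, of which the first needs a double share:

$$\varphi(k,q)=\frac1q\max_{n_1+\dots+n_k\le q}\min\Big\{\frac{n_1}2,n_2,\dots,n_k\Big\},\qquad\varphi(k,\infty)=\frac1{k+1}.$$

The $n_j$ range over nonnegative integers. Clearly $\varphi(k,q)=0$ for $q<k$, $\varphi(k,k)=1/(2k)$, and $\varphi(k,k+1)=1/(k+1)$. Also $\varphi(k,q)\to1/(k+1)$ as $q\to\infty$. Taking $n_j=\lfloor q/k\rfloor$ gives the lower bound in

$$\frac1{4k}\le\varphi(k,q)\le\frac1{k+1}\qquad(q\ge k). \tag{4}$$

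## III. The Algorithm

### A. Basic idea

In each slot all links follow a common convention. Every receiver leaves room for an amount $N$ of outside interference. Every cell of a grid limits its total power so that the outside interference never exceeds $N$.

No single $N$ suits all links. A long link cannot afford a large reserve, whereas a dense group of short links emits too much power for a small one. The counter therefore selects one of $k$ values of $N$, and these values can be spaced doubly exponentially.

The main task is to show that the reserves cost almost nothing. We classify the links of an optimal schedule by the interference that remains after their few strongest interferers are ignored. If this remainder is large, deleting a small random fraction of the schedule frees the reserve. If it is small, the links are sparse enough for a lower power limit. Only the lowest class has to be split in two, so $k+1$ sets suffice.

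### B. Detailed description

Fix $0<\delta\le1/4$ and an integer $k$ with $1\le k\le q$. Table I lists the parameters.

**Table I. Parameters of the algorithm**

| Symbol | Value | Role |
|---|---|---|
| $m$ | $\lceil4/\delta^2\rceil$ | number of ignored interferers |
| $H$ | $\lceil4/\delta\rceil$ | cluster radius, in cells |
| $w$ | $\rho/(10H)$ | side of a cell |
| $\nu$ | $\min\{\delta T_0/8,\ (2+(4m/T_0)^{1/\kappa})^{-\kappa}\}$ | smallest reserve |
| $C_1$ | $2^{\kappa+3}\sum_{i\ge2}i(i-1)^{-\kappa}$ | far-field constant |
| $y_j$ | $\rho_k^{\,1-\theta^j}$ for $0\le j\le k$ | length scales |
| $N_j$ | $\nu\,y_{j-1}^{\beta-\kappa}$ for $1\le j\le k$ | reserve at level $j$ |
| $B_j$ | $N_jw^\kappa/C_1$ | power limit at level $j$ |

Note that $y_0=1$, $y_k=1/\Delta$ and $\nu\le T_0/(4m)$. We assume $\rho\ge\bar\rho_\delta:=10H(C_1/\nu)^{1/\kappa}$, which gives $w\ge2$ and $B_j\ge1$ for every $j$.

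Divide the plane into square cells of side $w$. A link belongs to the cell that contains its sender. A set $X$ is *$j$-admissible* if

- (a) $I(X,l)\le T_l-N_j$ for every $l\in X$, and
- (b) the links of $X$ in any one cell have total power at most $B_j$.

Subsets of admissible sets are admissible. Let $W_j(Q)$ be the maximum weight of a $j$-admissible subset of $E$.

**Levels.** Let $F=q$ if $q$ is finite, and $F=k+1$ otherwise. Assign a level to each residue modulo $F$ so that level 1 gets at least $2F\varphi(k,q)$ residues and every other level gets at least $F\varphi(k,q)$.

**Clusters.** A cell is *owned* by the link whose sender is nearest to the midpoint of the cell, with ties broken by identifier. In each slot, every owner splits its random number into independent uniform labels, one for each cell that it owns.

Let $\mathrm{Box}(z,i)$ be the $(2i+1)\times(2i+1)$ block of cells centered at cell $z$. The *leader* of $z$ is the cell with the smallest label in $\mathrm{Box}(z,H)$. Cell $z$ is *interior* if all cells of $\mathrm{Box}(z,1)$ have the same leader. A *cluster* consists of all interior cells with a given leader. This is a standard type of random decomposition; compare [12].

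**Algorithm 1: decision of link $l$ in slot $t$**

1. Read the level $j$ from $t\bmod F$.
2. If the cell of $l$ is not interior, stay silent.
3. Otherwise find a maximum-weight $j$-admissible set among the backlogged links of the cluster, breaking ties by a fixed rule.
4. Transmit if $l$ belongs to that set.

### C. Theoretical analysis and proof

The first two lemmas show that the algorithm is localized and collision-free.

**Lemma 1.** *Algorithm 1 is $(\rho,q)$-localized. In each slot, each cell is interior with probability at least $1-\delta$, independently of the current queues and the past.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If one $j$-admissible set is chosen in each cluster, their union is feasible.*

*Proof.* See Appendix B. ∎

Now fix a feasible set $S$. For $l\in S$, let the *tail* $\tau_l$ be the sum $I(S,l)$ with its $m$ largest terms omitted. The tail is zero if there are at most $m$ terms. Links with small tails emit little power.

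**Lemma 3.** *For $0<y\le1$, the links of $S$ in one cell that satisfy $\tau_l\le y^{\beta-\kappa}$ have total power at most $2(m+1+3^\kappa)\,w^2y^{\beta-2}$.*

*Proof.* See Appendix C. ∎

Links with large tails can be given a reserve at little cost.

**Lemma 4.** *For every $Q\ge0$ there is $S'\subseteq S$ with $Q\cdot S'\ge(1-2\delta)\,Q\cdot S$ such that*

$$I(S',l)\le I(S,l)-\delta\tau_l/2\qquad\text{for all }l\in S'.$$

*Proof.* Delete each link independently with probability $\delta$. Consider a link $l$ with $\tau_l>0$, and let $x_1\ge x_2\ge\cdots$ be the terms of $I(S,l)$. Put $x_i'=\min\{x_i,x_{m+1}\}$ and

$$M=\sum_ix_i'=mx_{m+1}+\tau_l .$$

The sum of $x_i'$ over the deleted links has mean $\delta M$ and variance at most $\delta x_{m+1}M\le\delta M^2/m$. By Chebyshev's inequality, it is below $\delta M/2$ with probability at most $4/(\delta m)\le\delta$. Call $l$ *unlucky* in that event.

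Let $S'$ consist of the links that are neither deleted nor unlucky. The interference bound holds because $M\ge\tau_l$. Each link lies in $S'$ with probability at least $1-2\delta$, so some outcome has the required weight. ∎

The remaining links have one dominant interferer. Call $l\in S$ *critical* if $I(l',l)\ge T_l/(4m)$ for some other link $l'\in S$.

**Lemma 5.** *The set $S$ has a two-coloring in which every critical link receives interference at least $\nu$ from some link of the other color.*

*Proof.* Draw one arc from each critical link $l$ to a link $l'$ with $I(l',l)\ge T_l/(4m)\ge\nu$. Out-degrees are at most one, so the directed cycles are vertex-disjoint.

On a directed cycle, take a longest link $l$ and let $l'$ be its successor. Since $P_{l'}\le P_l$, (2) gives

$$\frac{T_0\|l\|^{\beta-\kappa}}{4m}\le I(l',l)\le\frac{\|l\|^\beta}{\|u_{l'}-v_l\|^\kappa}.$$

Thus $\|u_{l'}-v_l\|\le(4m/T_0)^{1/\kappa}\|l\|$. By the triangle inequality,

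$$\|u_l-v_{l'}\|\le\big(2+(4m/T_0)^{1/\kappa}\big)\|l\|,$$

and so $I(l,l')\ge\nu\|l\|^{\beta-\kappa}\ge\nu$. The arc $l\to l'$ therefore serves both of its ends, and we delete the arc leaving $l'$.

After doing this on every cycle we have a forest. Every critical link has a forest neighbor that contributes at least $\nu$ to it, so any proper two-coloring of the forest works. ∎

We combine the three lemmas. Put

$$\Gamma=2(m+1+3^\kappa)\,C_1\nu^{-1}(\rho_k/w)^{\kappa-2}.$$

**Lemma 6.** *For every $Q\ge0$,*

$$2W_1(Q)+W_2(Q)+\dots+W_k(Q)\ge(1-2\delta)\min\Big\{1,\frac1{3\Gamma}\Big\}W^*(Q).$$

*Proof.* Let $S$ be a maximum-weight feasible set, and take $S'$ from Lemma 4. Tails always refer to $S$. The *class* of a link $l$ is the least $j\ge1$ with $\tau_l\le y_j^{\beta-\kappa}$. It is at most $k$, since $\tau_l\le T_l\le\Delta^{\kappa-\beta}=y_k^{\beta-\kappa}$. Partition $S'$ by class, and split class 1 by the colors of Lemma 5. This gives $k+1$ sets.

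*Condition (a).* A link of class $j\ge2$ has $\tau_l>y_{j-1}^{\beta-\kappa}$, so Lemma 4 frees at least $\delta\tau_l/2\ge N_j$ at its receiver. A link of class 1 needs the reserve $N_1=\nu$, and there are three cases.

- If $I(S,l)\le T_l/2$, the link already has reserve at least $T_0/2\ge\nu$.
- If $\tau_l\ge T_0/4$, Lemma 4 frees at least $\delta T_0/8\ge\nu$.
- Otherwise the $m$ largest terms of $I(S,l)$ sum to more than $T_l/2-T_0/4\ge T_l/4$. Then $l$ is critical, and the coloring frees $\nu$.

*Condition (b).* By (3), $y_j^{\beta-2}=\rho_k^{\kappa-2}y_{j-1}^{\beta-\kappa}$. Lemma 3 therefore bounds the power of class $j$ in any cell by $\Gamma B_j$. If $\Gamma\le1$, each of the $k+1$ sets is admissible at the level of its class.

If $\Gamma>1$, consider one set of class $j$ and one cell. Each link has power at most $1\le B_j$. Starting from singletons, merge two groups whenever their combined power is at most $B_j$. At the end at most one group has power at most $B_j/2$, so there are at most $2\Gamma+1\le3\Gamma$ groups. Keeping the group of largest weight in every cell gives an admissible set with at least a $1/(3\Gamma)$ share of the weight.

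Summing over the $k+1$ sets proves the lemma. ∎

**Theorem 1.** *Let $0<\delta\le1/4$, $\rho\ge\bar\rho_\delta$ and $1\le k\le q$. Algorithm 1 is collision-free and $(\rho,q)$-localized. For a constant $c_\delta>0$, its efficiency ratio on every network is at least*

$$\gamma_0=(1-3\delta)\,\varphi(k,q)\,\min\{1,\,c_\delta(\rho/\rho_k)^{\kappa-2}\}.$$

*Proof.* Lemmas 1 and 2 give the first claim. Define $c_\delta$ by $1/(3\Gamma)=c_\delta(\rho/\rho_k)^{\kappa-2}$. In this proof, $O(1)$ may depend on the network, on $F$ and on the arrival bound, but not on time.

**Phase I: the weight of a frame.** In a slot of level $j$, take a set attaining $W_j(Q(t))$. Its intersection with each cluster is admissible, and each of its links lies in a cluster with probability at least $1-\delta$. Hence

$$\mathbb E[Q(t)\cdot S(t)]\ge(1-\delta)\,\mathbb EW_j(Q(t)). \tag{5}$$

Over $F$ consecutive slots the queues, and therefore all the $W_j$, change by $O(1)$. The assignment of levels and Lemma 6 now give

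$$\sum_{s=t}^{t+F-1}\mathbb E[Q(s)\cdot S(s)]\ge F\gamma_0\,\mathbb EW^*(Q(t))-O(1). \tag{6}$$

**Phase II: stability.** Let the mean arrival vector be $\lambda\in\gamma\Lambda$ with $\gamma<\gamma_0$. Then $Q\cdot\lambda\le\gamma W^*(Q)$. Squaring the queue recursion and using (6),

$$\tfrac12\mathbb E\|Q(t+F)\|_2^2-\tfrac12\mathbb E\|Q(t)\|_2^2\le O(1)-F(\gamma_0-\gamma)\,\mathbb EW^*(Q(t)).$$

Singletons are feasible, so $W^*(Q)\ge\|Q\|_1/|E|$. Summing over frames bounds the time average of $\mathbb E\|Q(t)\|_1$. ∎

### D. Time and communication complexity

Algorithm 1 exchanges only the current queue lengths and labels within distance $\rho$. Step 3 can take exponential time. For fixed $\delta$, the pick-and-compare method [3] makes the work per slot polynomial in $|E|$ and $k$ without changing $\gamma_0$, as follows.

Only $O_\delta(|E|)$ sets of cells can form a cluster that contains a link. For each such set and each level, store an admissible set, initially empty. In every slot, remove the empty links from each stored set and draw a uniformly random subset of the backlogged links in its cells, independently of the labels. Replace the stored set if the new one is admissible and heavier. Then schedule the stored sets of the actual clusters at the current level.

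Given the past, a stored set becomes optimal with probability at least $2^{-|E|}$ in each slot. Its deficit from the optimum grows by $O(1)$ per slot, so the expected deficit is bounded. Thus (5) loses only an additive constant, and (6) still holds. This constant, and hence the bound on the backlog, may be exponentially large.

## IV. The Limits of Localized Scheduling

We construct one network on which no policy does substantially better. Fix $k\ge1$, and assume $\rho\ge h:=T_0^{-1/\kappa}\ge1$ and $x:=\rho_{k-1}\ge2$. The network consists of groups $G_0,\dots,G_k$ arranged along a line. The senders of $G_j$ lie in the square $[4j\rho,(4j+1)\rho]\times[0,\rho]$.

**Level 1.** Each of $G_0$ and $G_1$ is a translate of the pair of unit links

$$(0,0)\to(1,0),\qquad(1,h)\to(0,h).$$

Each link of a pair receives exactly $h^{-\kappa}=T_0$ from the other. So a pair is feasible, but only when the rest of the network is silent. Put $\ell_1=1$.

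**Level $j$, for $2\le j\le k$.** Group $G_j$ consists of horizontal links of length $\ell_j=x^{1-\theta^{j-1}}\in[1/\Delta,1]$. Their senders fill the square with a grid of spacing $D\ell_j$, where the constant $D\ge2$ satisfies

$$\sum_{z\in\mathbb Z^2\setminus\{0\}}(D\|z\|-1)^{-\kappa}\le T_0.$$

By (2), $G_j$ is feasible. Also $|G_j|\ge(\rho/(D\ell_j))^2$.

A single link of a lower level excludes most links of a higher level.

**Lemma 7.** *If a feasible set contains a link of level $i$ and a fraction $f$ of $G_j$, where $d=j-i\ge1$, then*

$$f\le e_d:=D^2(14d)^\kappa\,2^{-(\kappa-2)(d-1)}\,(\rho/x)^{\kappa-2}.$$

*Proof.* The indices of the two groups differ by at most $d+1$, so every sender of $G_j$ is within $(4d+7)\rho\le14d\rho$ of the receiver of the level-$i$ link. By (2),

$$f\Big(\frac{\rho}{D\ell_j}\Big)^2\ell_j^\beta\,(14d\rho)^{-\kappa}\le\ell_i^{\beta-\kappa}.$$

By (3) and the inequality $\theta^{j-1}-\theta^i\ge(d-1)(\theta-1)$,

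$$\ell_i^{\beta-\kappa}\ell_j^{2-\beta}=x^{-(2-\beta)(\theta-1+\theta^{j-1}-\theta^i)}\le x^{-(\kappa-2)d}.$$

The claim follows because $x\ge2$. ∎

Fix a collision-free $(\rho,q)$-localized policy. The *phase* of a slot $t\ge1$ is its residue in $\{1,\dots,q\}$, or $t$ itself if $q=\infty$. Call $X\subseteq G_j$ *possible in phase $c$* if, for some $0/1$ arrival sequence and some slot $t$ of phase $c$, the event $S(t)\cap G_j=X$ has positive probability.

**Lemma 8.** *If $X_j\subseteq G_j$ is possible in phase $c$ for each $j$, then $\bigcup_jX_j$ is feasible.*

*Proof.* The squares are at least $3\rho$ apart, so links of different groups have disjoint neighborhoods. The schedule on $G_j$ therefore depends only on the arrivals and random numbers of $G_j$.

Choose an arrival sequence and a slot $t_j$ that witness $X_j$, and put $t=\max_jt_j$. Give each group its own sequence, delayed by $t-t_j$. This delay is a multiple of $q$, and it is zero if $q=\infty$. By Definition 1, delaying both the arrivals and the random numbers by this amount delays the schedule by the same amount. The law of the random numbers is invariant under the delay.

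Hence each event $S(t)\cap G_j=X_j$ has positive probability. These events are independent, so the union is scheduled with positive probability and must be feasible. ∎

**Theorem 2.** *There is a constant $C$ such that, for all $q$ and all $k\ge1$ with $\rho_{k-1}\ge2$, and all $\rho\ge T_0^{-1/\kappa}$,*

$$\gamma^*(\rho,q,\Delta)\le\varphi(k,q)+C\Big(\varphi(k,q)+\frac1q\Big)\Big(\frac{\rho}{\rho_{k-1}}\Big)^{\kappa-2}.$$

*Proof.* Let $\gamma\in(0,1)$ be smaller than the efficiency ratio of the policy on our network. Let $f_j(c)$ be the largest value of $|X|/|G_j|$ over the sets $X\subseteq G_j$ that are possible in phase $c$.

**Phase I: every group needs service.** For each $j$, consider the experiment in which only $G_j$ receives traffic, with independent Bernoulli($\gamma$) arrivals on its links. The mean lies in $\gamma\Lambda$, so the queues are stable.

Summing the $k+1$ stability conditions, we find arbitrarily large $L$ for which $\mathbb E\|Q(L+1)\|_1$ is below a fixed bound in all the experiments. For such $L$, group $G_j$ makes at least $\gamma L|G_j|-O(1)$ transmissions in expectation during slots $1,\dots,L$ of its experiment. Therefore

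$$\sum_{c=1}^Ff_j(c)\ge F\gamma'\qquad(0\le j\le k). \tag{7}$$

For finite $q$, we let $L\to\infty$ and obtain (7) with $F=q$ and $\gamma'=\gamma$. For $q=\infty$, it holds with $F=L$ and $\gamma'=\gamma-O(1/L)$.

**Phase II: each phase serves essentially one level.** Assign each phase $c\le F$ to the lowest level that has a group with $f_j(c)>0$, if there is one. Let $n_j$ be the number of phases assigned to level $j$, so that $\sum_jn_j\le F$.

By Lemma 8, if both links of one pair can transmit together in phase $c$, the other pair is silent in that phase. Thus $f_0(c)+f_1(c)\le1$ in every phase, and (7) gives

$$F\gamma'\le n_1/2. \tag{8}$$

For $j\ge2$, Lemmas 7 and 8 give $f_j(c)\le e_d$ in every phase assigned to level $j-d$. Hence

$$F\gamma'\le n_j+\sum_{d=1}^{j-1}e_d\,n_{j-d}. \tag{9}$$

**Phase III: some level has too few phases.** Put $a=F\varphi(k,F)$, so that $2a$ is an integer. Let $b_1=2a+1$, and let $b_j=\lfloor a\rfloor+1$ for $j\ge2$. Since $\min\{b_1/2,b_2,\dots,b_k\}>a$, the definition of $\varphi$ gives

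$$\sum_jb_j>F\ge\sum_jn_j.$$

Take the first $j$ with $\sum_{s\le j}(n_s-b_s)<0$. Then $\sum_{s=i}^j(n_s-b_s)<0$ for every $i\le j$. It follows that

$$n_j\le b_j-1,\qquad n_{j-d}\le(d+1)(2a+1)\quad(1\le d<j).$$

Using (8) if $j=1$ and (9) otherwise, we get

$$F\gamma'\le a+(2a+1)\sum_{d=1}^{k-1}(d+1)e_d .$$

The last sum is $O((\rho/x)^{\kappa-2})$, with a constant independent of $k$. Divide by $F$, and let $F\to\infty$ if $q=\infty$. ∎

The proof is unchanged if we add links that receive no traffic, for instance to make the network connected. Their records contain only random numbers, and none of them is a neighbor of two groups.

## V. Performance Evaluation

The two bounds match, so the optimal performance can be evaluated analytically. Let $\bar\rho=\max\{2,T_0^{-1/\kappa},\bar\rho_{1/4}\}$ and

$$k^*=\min\{k\ge1:\rho_k\le\rho\}=\max\Big\{1,\Big\lceil\log_\theta\Big(1+\frac{\log\Delta}{\log\rho}\Big)\Big\rceil\Big\}.$$

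### A. The order of the optimal ratio

**Theorem 3.** *In the model of Section II, let $\rho\ge\bar\rho$, $\Delta\ge1$ and $1\le q\le\infty$, and put $k=\min\{q,k^*\}$. Then*

$$\gamma^*(\rho,q,\Delta)=\Theta\Big(\frac1k\,\min\{1,\rho/\rho_k\}^{\kappa-2}\Big),$$

*with constants independent of $\rho$, $q$ and $\Delta$.*

*Proof.* The lower bound follows from Theorem 1 with $\delta=1/4$, together with (4).

For the upper bound, suppose first that $q\ge k^*$. Then $\rho_{k^*-1}>\rho\ge2$, so Theorem 2 with $k^*$ levels gives $O(1/k^*)$.

If $q<k^*$, then $\rho_q>\rho\ge2$. Apply Theorem 2 with $q+1$ levels. Since $\varphi(q+1,q)=0$, it gives $(C/q)(\rho/\rho_q)^{\kappa-2}$. ∎

**Corollary 1.** *Fix $\rho\ge\bar\rho$ and let $\Delta\to\infty$.*

1. *For fixed finite $q$, $\gamma^*=\Theta(\Delta^{-(\kappa-2)/(\theta^q-1)})$. In particular, $\gamma^*=\Theta(\Delta^{\beta-2})$ without a counter.*
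2. *For $q=\infty$, $\gamma^*=\Theta(1/\log\log\Delta)$.*
3. *To attain the order $1/\log\log\Delta$, it is sufficient to have $\log_\theta\log\Delta+O(1)$ states and necessary to have $\log_\theta\log\Delta-O(1)$.*

*Proof.* We have $k^*=\log_\theta\log\Delta+O(1)$, so only the necessity in part 3 needs an argument. Let $q=k^*-1-i$ with $i\ge0$. Then $k^*/q\le i+2$, and

$$\log\rho_q\ge\theta^i\log\rho_{k^*-1}>\theta^i\log\rho.$$

By Theorem 3, $k^*\gamma^*=O\big((i+2)\rho^{-(\kappa-2)(\theta^i-1)}\big)$, which tends to zero as $i\to\infty$. ∎

**Corollary 2.** *Fix $\rho\ge\bar\rho$ and let $q=\infty$. Over networks of at most $n$ links, with arbitrary lengths in $(0,1]$, the optimal worst-case ratio of collision-free localized policies is $\Theta(1/\log\log n)$.*

*Proof.* Run Algorithm 1 with $\delta=1/4$, the parameter $\Delta=n^{1/(2-\beta)}$, and $k=k^*$. In Lemma 6, put every link with $\tau_l>y_k^{\beta-\kappa}$ into class $k$ as well. Condition (a) is proved as before. Condition (b) holds as before because the total power of class $k$ is at most $n=y_k^{\beta-2}$. The lower bound on link lengths was used nowhere else.

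Conversely, the network of Section IV with $k^*$ levels has $O(k^*\rho^2\Delta^2)$ links. For $\Delta=n^{1/3}$ and large $n$, this is at most $n$. ∎

### B. Exact values

**Theorem 4.** *In the model of Section II, for every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $k\ge1$ and $q\ge k$, if $C_\varepsilon\rho_k\le\rho\le\rho_{k-1}/C_\varepsilon$, then*

$$(1-\varepsilon)\varphi(k,q)\le\gamma^*(\rho,q,\Delta)\le(1+\varepsilon)\varphi(k,q).$$

*Proof.* Take $\delta=\varepsilon/4$. Since $\rho_k\ge1$, a large enough $C_\varepsilon$ ensures the hypotheses of Theorems 1 and 2. It also makes the minimum in Theorem 1 equal to one, which gives the lower bound.

By (4), $1/q\le1/k\le4\varphi(k,q)$. The error term of Theorem 2 is therefore at most $5C\,C_\varepsilon^{2-\kappa}\varphi(k,q)$, which is at most $\varepsilon\varphi(k,q)$ for large $C_\varepsilon$. ∎

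Table II shows the results for uniform power and $\kappa=3$, the exponent simulated in [1]. Here $\rho_1=\Delta^2$, $\rho_2=\Delta^{4/5}$ and $\rho_3=\Delta^{8/19}$. In particular, with a radius linear in $\Delta$ the best limiting ratio is exactly $1/3$, and three counter states attain it.

**Table II. Limit or order of $\gamma^*$ for $\beta=0$, $\kappa=3$ and $\rho=\Delta^\alpha$, as $\Delta\to\infty$**

| Radius exponent | $q=1$ | $q=2$ | $q=3$ | $q=\infty$ |
|---|---|---|---|---|
| $\alpha>2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $4/5<\alpha<2$ | $\Theta(\Delta^{\alpha-2})$ | $1/4$ | $1/3$ | $1/3$ |
| $8/19<\alpha<4/5$ | $\Theta(\Delta^{\alpha-2})$ | $\Theta(\Delta^{\alpha-4/5})$ | $1/6$ | $1/4$ |

## VI. Related Work

Max-weight scheduling and its drift analysis are due to Tassiulas and Ephremides [2], and pick-and-compare is due to Tassiulas [3]. The closest work to ours is [1], from which we take the design of separated regions with a reserve for outside interference. That paper uses a single reserve and proves no impossibility result.

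Le, Modiano, Joo and Shroff [4] localize interference in order to implement longest-queue-first scheduling. Katz, Völker and Wagner [5] study local sufficient conditions for SINR feasibility. Ganesan [6] shows, in an equal-power station model, that a uniform margin in all feasible sets makes the constraints local. We know of no earlier result that relates the radius, the size of a shared counter and the length diversity.

The closest result on clocks is due to Kesselheim [7, Theorem 20]. He shows that, under uniform power, acknowledgment-based protocols without a global clock lose a factor almost linear in the network size. His example separates short links from a long link by using even and odd slots, which anticipates the role of our levels. His protocols may collide and do not exchange queue lengths, so the two models are incomparable. Ásgeirsson, Halldórsson and Mitra [8] obtain efficiency $\Omega(1/\log^2n)$ by random access, also with collisions. Separations caused by a global clock or by shared randomness are known for contention resolution [13] and for locally checkable problems [14]. Theorems 3 and 4 give tight bounds for every counter size.

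Halldórsson and Tonoyan [9] observed that their conflict graphs are protected from distant links only for certain oblivious powers, namely $2<\beta<\kappa$ in the plane. Our trade-off concerns the other side of their threshold at 2. Their $\Theta(\log\log\Delta)$ bound also comes from doubly exponential length scales, but it compares oblivious power with optimal power control. In our problem both sides use the same powers and differ only in their information.

Signal strengthening was introduced in [10]. Its sharper form [11] splits a feasible set into $\lceil2p\rceil$ parts to gain a factor $p$, so even a slight gain takes three parts. Applying it at every level would lose a constant factor. Lemmas 3–6 replace it with one extra set in total, which is what the exact values require.

## VII. Discussions

**The range $\beta<2$.** For $2\le\beta\le\kappa$ there is no trade-off. The proof in Appendix C then gives Lemma 3 with $y^{\beta-2}$ replaced by 1. Consequently Theorem 1 holds with $k=1$, $y_1=1/\Delta$, and $\rho_1$ replaced by 1 in $\Gamma$. A constant radius then gives a constant ratio for every $\Delta$, with no counter. This includes the endpoint $\beta=2$.

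**What the impossibility result assumes.** It uses the requirement that every slot be feasible, which [1] also imposes. Only $0/1$ arrival sequences appear in the proof, and each finite prefix of such a sequence has positive probability under arbitrarily light Bernoulli traffic on all links. So it is enough to require feasibility under that traffic.

The result does not cover policies that accept collisions, sense distant transmitters, change their powers, or relay control information through idle links beyond distance $\rho$.

**Overheads.** The efficiency ratio counts data slots only. We do not charge for messages within distance $\rho$, and we prove stability but no useful bound on delay.

## VIII. Conclusion

For planar networks with a noise margin and power exponent below 2, we have determined how the throughput of collision-free localized scheduling depends on the radius, the shared counter and the length diversity. A constant efficiency ratio requires a radius polynomial in $\Delta$. At a fixed radius, a counter with about $\log_\theta\log\Delta$ states reduces the loss from polynomial to doubly logarithmic, and a larger counter does not improve the order. The exact ratio near the critical radii remains open, as does the trade-off when a small rate of collisions is allowed.

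## Appendix A: Proof of Lemma 1

Let link $l$ belong to cell $z$. The leader of $z$ lies in $\mathrm{Box}(z,H)$, so the cluster of $z$ lies in $\mathrm{Box}(z,2H)$. The cluster is therefore determined by the labels in $\mathrm{Box}(z,3H+1)$.

Every point of that block is within $\sqrt2(3H+2)w$ of $u_l$. The sender that owns one of its cells is no farther from the midpoint of that cell than $u_l$ is. Since $H\ge16$, every such sender is within

$$2\sqrt2(3H+2)w\le10Hw=\rho$$

of $u_l$. Thus $l$ uses only the records of its neighbors and $t\bmod F$.

Suppose the smallest label of $\mathrm{Box}(z,H+1)$ is at a cell $z^*\in\mathrm{Box}(z,H-1)$. For every $z'\in\mathrm{Box}(z,1)$ we have

$$z^*\in\mathrm{Box}(z',H)\subseteq\mathrm{Box}(z,H+1),$$

so $z^*$ is the leader of $z'$. Hence $z$ is interior. The labels are fresh and independent, so this event has probability

$$\Big(\frac{2H-1}{2H+3}\Big)^2\ge1-\frac4H\ge1-\delta. \qquad∎$$

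## Appendix B: Proof of Lemma 2

Let $l$ be a chosen link in cell $z$. By condition (a), its own cluster contributes at most $T_l-N_j$.

Since $z$ is interior, no cell of $\mathrm{Box}(z,1)$ belongs to another cluster. For $i\ge2$, the ring $\mathrm{Box}(z,i)\setminus\mathrm{Box}(z,i-1)$ has $8i$ cells. Each is at distance at least $(i-1)w-1\ge(i-1)w/2$ from $v_l$. By condition (b), the other clusters contribute at most

$$\sum_{i\ge2}8i\,B_j\Big(\frac{(i-1)w}2\Big)^{-\kappa}=C_1B_jw^{-\kappa}=N_j. \qquad∎$$

## Appendix C: Proof of Lemma 3

We use a Vitali covering argument. For each link in question put $s_l=\max\{\|l\|,y\}\in[y,1]$. The hypothesis and (2) together give $\tau_l\le s_l^{\beta-\kappa}$.

Process these links in order of nonincreasing length. Keep $l$ if the disk of radius $s_l$ about $u_l$ is disjoint from the disks of the links already kept. Otherwise charge $l$ to a kept link whose disk it meets.

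Suppose $l'$ is charged to $l$. Then $\|l'\|\le\|l\|$, so $P_{l'}\le s_l^\beta$ and $\|u_{l'}-v_l\|\le3s_l$. The distance bound gives $P_{l'}\le(3s_l)^\kappa I(l',l)$. At most $m$ of the links charged to $l$ are omitted from the tail $\tau_l$. Hence $l$ and the links charged to it have total power at most

$$(m+1)s_l^\beta+(3s_l)^\kappa\tau_l\le(m+1+3^\kappa)\,s_l^\beta .$$

The kept disks are disjoint and lie in a square of side $w+2\le2w$, so the sum of $s_l^2$ over kept links is at most $4w^2/\pi\le2w^2$. For $\beta<2$ we have $s_l^\beta\le y^{\beta-2}s_l^2$, which proves the lemma. For $2\le\beta\le\kappa$ we have $s_l^\beta\le s_l^2$, which gives the variant used in Section VII. ∎
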